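# Monotone Convergence of Ordinal Comparison at High Confidence for Log-Concave Simulation Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal outputs, the probability that the largest sample mean identifies the best of $N$ designs never decreases with the simulation length. For other outputs, it can decrease. In this paper, we study the selection of the single best design from i.i.d. replications with a jointly log-concave distribution, assuming no symmetry. If the outputs are affine functions of independent log-concave factors, and in particular if the designs are simulated independently, the probability of correct selection is proven to be nondecreasing from the first time that it exceeds a universal level $1-\epsilon_0$. This level does not depend on $N$, the gaps, the variances, or the distributions. Under arbitrary log-concave dependence, the same holds with a universal level after $O(\log^7N)$ replications, and from the first replication with a level depending only on $N$. In all these cases, and for every $0<\alpha<1/2$, an error probability that has once reached $\alpha(1-\alpha)$ never again exceeds $\alpha$.

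**Key Words.** Ordinal comparison, probability of correct selection, monotonicity, log-concave distributions, simulation planning.

## 1. Introduction

In this paper, we ask when a longer simulation is guaranteed to give a more reliable decision. Ordinal comparison (Ref. 1) simulates $N$ designs side by side and selects the one with the best observed performance. Dai (Ref. 2) proved that its error probability decays exponentially for regenerative simulations. Later work treated more general systems, dependent sampling, and the optimal exponent (Refs. 3–5). These are statements about long runs. To plan a simulation, one also needs to know that a confidence level, once attained, will not be lost.

Dai proved that the probability of correct selection is monotone in time for averages of i.i.d. normal vectors, and gave a two-point distribution for which it is not. He asked for conditions under which monotonicity holds (Ref. 2, Section 6). The corresponding question in statistical selection was raised by Bofinger (Ref. 6). Failures of monotonicity under unequal allocation are studied in Ref. 7.

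Log-concave distributions are a natural class in which to seek an answer. They include the normal, exponential, Erlang, uniform, logistic, and Gumbel laws, and they are closed under averaging. The closest earlier result is the peakedness theorem of Proschan (Ref. 8): for a symmetric log-concave law, the probability that the sample mean lies in a symmetric interval increases with the sample size. Olkin and Tong (Ref. 9) extended it to symmetric log-concave vectors and symmetric convex sets.

Three difficulties prevent the use of these theorems. First, simulation outputs are usually skewed, and monotonicity fails even for exponential outputs when the confidence is low (Example 5.1). Second, for $N\ge3$ the region of correct selection is an orthant, which has no center of symmetry even if the noise has one. Third, $N$ can be enormous, so the confidence required for monotonicity should not grow with $N$.

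We prove the following for the selection of the single best design from i.i.d., jointly log-concave replications. Let $r(t)$ be the error probability after $t$ replications.

(a) If the outputs are affine functions of independent log-concave factors, then $r$ is nonincreasing from the first time that it falls below a universal constant $\epsilon_0>0$ (Theorem 4.1). This covers any number of independently simulated designs, and common random numbers that act linearly.

(b) Under arbitrary dependence, the same holds with a universal constant once $t\ge C\log^7N$, and for all $t\geq 1$ with a constant depending only on $N$ (Theorem 5.1).

(c) Under arbitrary dependence, for every $N$ and $0<\alpha<1/2$, the inequality $r(t)\le\alpha(1-\alpha)$ implies $r(u)\le\alpha$ for all $u\ge t$ (Theorem 3.1).

Results (a) and (c) remain true for the probability that a sample mean misses an arbitrary closed convex set. Thus, at high confidence, (a) gives a dimension-free peakedness theorem for product laws in which neither the law nor the set is symmetric. We do not compute the constants in (a) and (b). Whether the restrictions involving $N$ in (b) can be removed is left open.

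The proof cuts the space into one convex cell for each competitor of the best design. A fixed-point argument makes the cells equally favorable, and each cell is then a problem in the plane. Reduction through convex partitions is in the spirit of the localization method (Ref. 10). The planar problem is solved with Ball's convex bodies (Ref. 11); centroids of sections play a similar role in the theory of floating bodies (Ref. 12). The planar argument requires that the observed lead of the best design not have a density ending in a cliff. For factor models, we exclude cliffs by running the Knothe map (Ref. 13) backward. The use of this map with the chain rule for entropy follows Talagrand (Ref. 14).

Section 2 states the problem. Section 3 gives the reduction to the plane, result (c), and a criterion for monotonicity. The criterion is verified for factor models in Section 4 and for arbitrary dependence in Section 5, which also contains counterexamples. Section 6 concludes the paper.

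## 2. Problem Statement

Let $\theta_1,\dots,\theta_N$, $N\ge2$, be the designs. Replication $i$ produces a vector $X_i=(X_i(\theta_1),\dots,X_i(\theta_N))$ with mean $(J(\theta_1),\dots,J(\theta_N))$, where $J(\theta_1)>J(\theta_j)$ for $j\ge2$. Put $L(\theta,t)=(1/t)\sum_{i\le t}X_i(\theta)$. As in Ref. 2, the indicator process $I_{1,N}(t)$ equals 1 if $L(\theta_1,t)\ge\max_{j\ge2}L(\theta_j,t)$, and equals 0 otherwise. We study

$$r(t)=\mathrm{Prob}[I_{1,N}(t)=0],\qquad t=1,2,\dots.$$

A law is log-concave if it has a log-concave density on the affine hull of its support. We always assume (A1), and in Section 4 we also assume (A2).

(A1) The vectors $X_i$ are i.i.d. with a log-concave law on $R^N$.

(A2) $X_i=b+B\xi_i$, where $b$ and the matrix $B$ are constant, and the i.i.d. vectors $\xi_i\in R^m$ have independent log-concave coordinates, called factors. The number $m$ is arbitrary.

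Independent simulation of the designs satisfies (A2) with $B$ the identity. Every multivariate normal law also satisfies (A2).

Let $d=N-1$, let $Z_i\in R^d$ have coordinates $X_i(\theta_{j+1})-X_i(\theta_1)$, and let $\bar Z_t$ be the mean of $Z_1,\dots,Z_t$. Then,

$$r(t)=\mathrm{Prob}\Big[\max_j\bar Z_{t,j}>0\Big].\tag{1}$$

Each coordinate of $\bar Z_t$ either has a density or is a negative constant. Hence, (1) is continuous under the following perturbation: add independent $N(0,\kappa^2)$ noise to every coordinate of $Z_i$ and, under (A2), to every factor. The noises added to $Z_i$ count as new factors, so (A1) and (A2) are preserved. We call the perturbed model *regular*. In it, $Z_i$ and the factors have positive, real-analytic densities. It suffices to prove the theorems for regular models and let $\kappa\to0$. The signs of the means are not used after this reduction.

The letter $C$ denotes universal constants, and $C_d,c_d$ denote positive constants depending only on $d$. Their values may change between occurrences. We use three standard facts.

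(F1) Log-concavity is preserved by products, affine maps, restriction to convex sets, and integration over some of the variables (Prékopa's theorem; see Ref. 15). In particular, if $Y$ is log-concave and $f$ is convex, then $s\mapsto\mathrm{Prob}[f(Y)\le s]$ is log-concave.

(F2) A log-concave density $g$ on $R^d$ that is isotropic, i.e., has mean zero and identity covariance, satisfies $g(y)\le C_de^{-c_d|y|}$. If $d=1$, then also $g\le1$ and $g(0)\ge1/8$ (Refs. 15–16).

(F3) If $g$ is a log-concave density on $R$ with quantile function $Q$, then its *profile* $p\mapsto g(Q(p))$ is concave on $(0,1)$ (Ref. 17).

**Lemma 2.1.** Let $g$ be the density of a sum of at least two i.i.d. vectors in $R^d$ with a smooth log-concave density, normalized to be isotropic. Then, $|\nabla g|\le C_d$.

**Proof.** Split the sum into two groups, each containing at least one third of the terms. Then, $g=g_1*g_2$, where both covariance matrices lie between $I/3$ and $I$. For a unit vector $e$, we have $|\partial_eg|\le\|\partial_eg_1\|_1\|g_2\|_\infty$. Since $g_1$ is unimodal on lines, $\|\partial_eg_1\|_1$ is twice the integral over $e^\perp$ of the maximum of $g_1$ along $e$. Both norms are bounded by (F2). □

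## 3. General Cases

### 3.1. Planar Inequalities

**Lemma 3.1.** There is a universal constant $C_1\ge2$ with the following property. Let $(U,V)$ have a positive log-concave density $h$ on $R^2$ such that $\int vh(0,v)\,dv=0$. Let $p$ be the density of $U$, and put

$$q=\mathrm{Prob}[U>0],\qquad q'=\mathrm{Prob}[U+V>0].$$

(a) We have $q'\ge q(1-q)$.

(b) If $p(-a)\ge C_1p(0)$ for some $a>0$, then $q'\ge q$.

**Proof.** By Ball's theorem (Ref. 11; see Ref. 15, Section 2.5, for the nonsymmetric case), the set

$$\mathcal B=\Big\{x\in R^2:\ 2\int_0^\infty s\,h(sx)\,ds\ge h(0)\Big\}$$

is a convex body with the origin $O$ in its interior. In polar coordinates, one sees that every cone with apex $O$ has probability $h(0)$ times the area of its intersection with $\mathcal B$. The hypothesis on $h$ says that the vertical chord of $\mathcal B$ through $O$ is bisected by $O$. Its endpoints are $P=(0,\varrho)$ and $-P$, where

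$$\varrho^2=\int|v|\,h(0,v)\,dv\big/h(0).$$

(a) Let $R$ and $S$ be the endpoints of the chord on the line $U+V=0$, with $U>0$ at $R$. Let $A_{++},A_{+-},A_{-+},A_{--}$ be the areas of the four parts of $\mathcal B$, indexed by the signs of $U$ and $U+V$. With $\mu(x,y)=xy/(x+y)$, the claim is

$$\mu(A_{++}+A_{+-},\,A_{-+}+A_{--})\le A_{++}+A_{-+}.$$

The triangles $OPR$ and $OPS$ have areas $\tau_1\le A_{++}$ and $\tau_2\le A_{-+}$. Both partial derivatives of $\mu$ lie in $[0,1]$. It is therefore enough to prove that

$$\mu(\tau_1+A_{+-},\,\tau_2+A_{--})\le\tau_1+\tau_2.\tag{2}$$

Choose affine coordinates with origin $P$, in which $R=(1,0)$ and $S=(0,1)$. All areas change by the same factor, and now $\tau_1+\tau_2=1/2$. The point $O$ is $(s,1-s)$ for some $0<s<1$, and the other end of the bisected chord is $(2s,2-2s)$. A supporting half-plane at that end has the form $\{\lambda_1x+\lambda_2y\le1\}$, with $s\lambda_1+(1-s)\lambda_2=1/2$.

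A segment from $P$ to a point of $\mathcal B$ beyond the line $RS$ crosses the chord $RS$. So the four regions counted in (2) lie in the positive quadrant. If $\lambda_1>0$, the two regions on the side of $R$ lie in a triangle of area $(1-s)/\lambda_1$. Thus,

$$(\tau_1+A_{+-})^{-1}\ge\lambda_1/(1-s),$$

which is trivially true also for $\lambda_1\le0$. Likewise, $(\tau_2+A_{--})^{-1}\ge\lambda_2/s$. The sum of these lower bounds is $1/(2s(1-s))\ge2$, which proves (2).

(b) Put $\beta=a^{-1}\log(p(-a)/p(0))$. By log-concavity, $p(y)\le p(0)e^{-\beta y}$ for $y\ge0$, and the reverse inequality holds on $[-a,0]$. Since $e^{\beta a}\ge2$, we get $q\le p(0)/\beta\le1-q$. Suppose that $q'<q$. We show that $p\le Cp(0)$ everywhere, which is a contradiction if $C_1>C$.

Among the half-planes whose boundary contains $O$, take one of least probability. Its boundary is not vertical, because $q'<q\le1-q$. The derivative of its probability under rotation vanishes, so its boundary meets $\mathcal B$ in a second bisected chord $[-P',P']$.

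Every point $xP+yP'\in\mathcal B$ satisfies $\big||x|-|y|\big|\le1$. For instance, if $x>1+|y|$, then $P$ is a convex combination of this point, one of $\pm P'$, and $O$, with positive weight on $O$. This is impossible for a boundary point. It follows that every vertical chord of $\mathcal B$ has length at most $4\varrho$.

Define $k(\gamma)^2=2\int_0^1s\gamma^s\,ds$. If $h(x)\ge\gamma h(0)$, then $h(sx)\ge\gamma^sh(0)$ for $0\le s\le1$, and hence $k(\gamma)x\in\mathcal B$. Therefore,

$$\big|\{v:\ h(y,v)\ge\gamma h(0)\}\big|\le4\varrho/k(\gamma),\qquad\text{for all }y\in R,\ \gamma>0.\tag{3}$$

The function $k$ increases to infinity, and $k(\gamma)\ge\sqrt\gamma$ for $\gamma\le1$.

Let $\sigma$ be the standard deviation of the centered density $h(0,\cdot)/p(0)$. By (F2),

$$p(0)/(8\sigma)\le h(0)\le\max_vh(0,v)\le p(0)/\sigma.$$

Thus, $\varrho\le3\sigma$ and $\varrho h(0)\le3p(0)$. This density gives mass at least $3/4$ to $[-2\sigma,2\sigma]$. Hence, $h(0,v)\ge p(0)/(8\sigma)\ge h(0)/8$ on an interval of length at least $\sigma/4$.

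Suppose that $h(x_0)=\Gamma h(0)$. The midpoints between $x_0$ and this interval form a vertical segment of length at least $\sigma/8$, on which $h\ge\sqrt{\Gamma/8}\,h(0)$. By (3), $k(\sqrt{\Gamma/8})\le96$. So $h\le\Gamma_0h(0)$ for a universal $\Gamma_0$. Integrating (3), we obtain

$$p(y)\le4\varrho h(0)\int_0^{\Gamma_0}d\gamma/k(\gamma)\le Cp(0).\qquad\square$$

**Remark 3.1.** The hypothesis in (b) cannot be replaced by the smallness of $q$. For the uniform law on the triangle $\{-1\le U\le\epsilon,\ |V|\le\kappa(1+U)\}$, with $\epsilon>0$ fixed and $\kappa$ small, a direct computation gives $q'<q$. Here, the density of $U$ ends in a cliff at $\epsilon$.

### 3.2. Balanced Partitions

Consider a regular model, and fix $t<u$. Put

$$Y=\bar Z_u,\qquad D=\bar Z_t-\bar Z_u.$$

The pair $(Y,D)$ has a positive log-concave density on $R^{2d}$. Exchangeability of the $Z_i$ gives $E[D\mid Y]=0$.

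Let $\Sigma=\{w\in R^d:\ w_j>0,\ \sum_jw_j=1\}$. For $w\in\Sigma$, define

$$f_w(y)=\max_j\,y_j/w_j,\qquad\Omega_j(w)=\{y:\ y_j/w_j=f_w(y)\}.$$

The cells $\Omega_j(w)$ are convex and partition $R^d$ up to null sets. Conditionally on $Y\in\Omega_j(w)$, the pair $(U,V)=(Y_j,D_j)$ has a positive log-concave density $h$, and $E[V\mid U]=0$. Since $h$ is continuous and decays exponentially, $\int vh(0,v)\,dv=0$. Thus, Lemma 3.1 applies in every cell. Let $q_j,q_j'$ be the corresponding probabilities.

In the $j$th cell, an error at time $u$ occurs exactly when $Y_j>0$. An error at time $t$ occurs whenever $Y_j+D_j>0$. Therefore,

$$r(u)=\sum_j\mathrm{Prob}[Y\in\Omega_j(w)]\,q_j,\qquad r(t)\ge\sum_j\mathrm{Prob}[Y\in\Omega_j(w)]\,q'_j.\tag{4}$$

The next lemma is used to choose $w$.

**Lemma 3.2.** Let $z_1,\dots,z_d$ be continuous on $\Sigma$, with $\sum_jz_j\ge0$. Suppose that, for some $0<\beta<1/d$, we have $z_j(w)<0$ whenever $w_j\le\beta$. Then, there is a $w\in\Sigma$ with $z_j(w)\ge0$ for all $j$.

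**Proof.** The closed sets $\{z_j\ge0\}$ cover the simplex $\{w\in\Sigma:\ \min_jw_j\ge\beta\}$, and the $j$th set misses the face $\{w_j=\beta\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma (Ref. 18), these sets have a common point. □

**Theorem 3.1.** Assume (A1), and let $0<\alpha<1/2$. If $r(t)\le\alpha(1-\alpha)$, then $r(u)\le\alpha$ for every $u\ge t$.

**Proof.** Consider first a regular model and $u>t$. Let $\mathcal E=\{\max_jY_j>0\}$, and put

$$z_j(w)=\mathrm{Prob}[Y\in\Omega_j(w)\mid\mathcal E^c]-\mathrm{Prob}[Y\in\Omega_j(w)\mid\mathcal E].$$

These functions are continuous and sum to zero. The second probability is at least $\mathrm{Prob}[Y_j>0,\ Y_k<0\text{ for }k\ne j]>0$, for every $w$. On $\mathcal E^c\cap\{Y\in\Omega_j(w)\}$, we have $|Y_j|\le dw_j\max_k|Y_k|$. So the first probability tends to zero uniformly as $w_j\to0$.

Lemma 3.2 gives a $w$ with $z_j(w)=0$ for all $j$. For this $w$, every $q_j$ equals $r(u)$. By (4) and Lemma 3.1(a),

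$$r(t)\ge r(u)(1-r(u)).\tag{5}$$

Suppose that $r(u)>\alpha'$, where $0<\alpha'<1/2$. Subtract from all coordinates of the $Z_i$ the positive constant that makes $r(u)$ equal to $\alpha'$. This does not increase $r(t)$. Applying (5) to the shifted model shows that $r(t)\ge\alpha'(1-\alpha')$ in the original one.

This implication passes to the limit $\kappa\to0$, so it holds under (A1). If $r(u)>\alpha$, choosing $\alpha<\alpha'<\min\{r(u),1/2\}$ contradicts the hypothesis. □

For example, a simulation that has reached 95.25% confidence keeps at least 95% confidence at all later times, for any number of designs.

### 3.3. Criterion for Monotonicity

In a regular model with $r(u)<1/2$, let $\Lambda=\Lambda(w)>0$ be defined by

$$\mathrm{Prob}[f_w(Y)\le-\Lambda]=1/2.$$

Put $\eta_0=1/(8C_1)$.

**Proposition 3.1.** In a regular model with $r(u)<1/2$, suppose that for every $w\in\Sigma$ there is a $\delta\in(0,1)$ such that

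$$\mathrm{Prob}[f_w(Y)>-\delta\Lambda(w)]\le\eta_0\delta.\tag{6}$$

Then, $r(u)\le r(t)$ for all $t<u$.

**Proof.** Let $F$ be the joint distribution function of $Y$. The distribution function of $f_w(Y)$ is $H(s)=F(sw)$, which is smooth and log-concave. By (6), $H(0)\ge15/16$. Comparing derivatives of $\log H$ with chords gives

$$H'(0)\le\frac{-\log H(-\delta\Lambda)}{\delta\Lambda}\le\frac{2\eta_0}{\Lambda},\qquad H'(-\Lambda)\ge\frac{\log(2H(0))}{2\Lambda}\ge\frac1{4\Lambda}.$$

Thus, $H'(-\Lambda)\ge C_1H'(0)$. In other words, the continuous functions

$$z_j(w)=w_j\big[\partial_jF(-\Lambda(w)w)-C_1\partial_jF(0)\big]$$

have a nonnegative sum.

The function $\Lambda$ is bounded on $\Sigma$, because $1/2\le\mathrm{Prob}[Y_k\le-\Lambda/d]$ for any $k$ with $w_k\ge1/d$. Also, $\partial_jF$ is nondecreasing in every coordinate other than the $j$th. Hence, with $e_j$ the $j$th unit vector,

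$$\partial_jF(-\Lambda w)\le\partial_jF(-\Lambda w_je_j),$$

and the right side tends uniformly to $\partial_jF(0)>0$ as $w_j\to0$. Since $C_1>1$, we have $z_j(w)<0$ for small $w_j$. Lemma 3.2 gives a $w$ with all $z_j(w)\ge0$.

In the $j$th cell, the density $p$ of $Y_j$ is proportional to $y\mapsto\partial_jF(yw/w_j)$. So $z_j(w)\ge0$ says that $p(-\Lambda w_j)\ge C_1p(0)$. Lemma 3.1(b) gives $q_j'\ge q_j$ for every $j$, and (4) completes the proof. □

## 4. Factor Models

We now verify (6) under (A2). The first lemma shows that an average of two or more log-concave variables has no cliff, however far out in its tail one looks.

**Lemma 4.1.** There are universal constants $C$ and $0<c\le1/4$ with the following property. Let $g$ be the density of the average of at least two i.i.d. variables with a positive, analytic, log-concave density obtained by Gaussian smoothing. Then, the profile $\varphi$ of $g$ satisfies

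$$\varphi(p)\le C(p/q)^c\varphi(q),\qquad0<p\le q\le1/2.\tag{7}$$

The same holds for $p\mapsto\varphi(1-p)$.

**Proof.** Let $y$ be the $p$-quantile, and put $\lambda=g'(y)/g(y)=\varphi'(p)$. Since $g$ is analytic and integrable, $\log g$ is strictly concave. Hence, $g(x)e^{-\lambda x}$ is integrable and is maximal at $y$. Let $\tilde g$ be its normalization, and let $\sigma$ be the standard deviation of $\tilde g$.

Exponential tilting commutes with convolution, so Lemma 2.1 applies to $\tilde g$. By Chebyshev's inequality, $\tilde g(y)\ge3/(16\sigma)$. By (F2), $y$ is therefore within $C\sigma$ of the mean of $\tilde g$. Consequently, there is a universal $c_1>0$ such that

$$\tilde g(y+s)\ge\tilde g(y)/2\quad\text{for }|s|\le c_1\sigma,\qquad\tilde g(y+s)\le C\tilde g(y)e^{-c_1|s|/\sigma}\quad\text{for all }s.$$

We use these bounds in the identity $g(y+s)/g(y)=e^{\lambda s}\tilde g(y+s)/\tilde g(y)$.

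If $\lambda\sigma\le c_1/2$, integration gives $(1-p)/g(y)\le C\sigma$ and $p/g(y)\ge\sigma/C$. In this case, $p\ge p_0$ for a universal $0<p_0<1/2$. Thus, for $p<p_0$ we have $\lambda\sigma>c_1/2$, and

$$\frac{p\varphi'(p)}{\varphi(p)}=\frac{\lambda p}{g(y)}\ge\frac\lambda2\int_0^{c_1\sigma}e^{-\lambda s}\,ds\ge\frac{1-e^{-c_1^2/2}}2.$$

Integration proves (7) for $q\le p_0$. The remaining range follows because a positive concave function on $(0,1)$ satisfies

$$\varphi(p)\le2\varphi(q),\qquad p\le q\le1/2.\tag{8}$$

The other tail is treated by reflection. □

From now on, $c$ is the constant in (7). The next lemma says that transport toward a log-concave perturbation can be run backward for a short time $\delta$, at a cost of smaller order than $\delta$.

**Lemma 4.2.** There is a universal $\delta_0>0$ with the following property. Let $\nu$ have a density $g$ as in Lemma 4.1 and distribution function $G$. Let $0<\delta\le\delta_0$, and let $\rho$ be a log-concave function with $\int\rho\,d\nu=1$ and $\rho\le\delta^{-2}$. Let $T$ be the increasing map carrying $\nu$ to $\rho\nu$. Define

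$$\Delta=\int(\sqrt\rho-1)^2\,d\nu,\qquad\mathcal J=\{y:\ \min\{G(y),1-G(y)\}>\delta^{1+c}\Delta\},$$

$$S(y)=y-\delta(T(y)-y),\qquad R(y)=S'(y)\,g(S(y))/g(y).$$

Then, $|R-1|\le1/2$ on the interval $\mathcal J$, and

$$\nu(\mathcal J^c)\le2\delta^{1+c}\Delta,\qquad\int_{\mathcal J}(R-1)\,d\nu\ge-2\delta^{1+c}\Delta,\qquad\int_{\mathcal J}(R-1)^2\,d\nu\le C\delta^{1+c}\Delta.\tag{9}$$

**Proof.** If $\Delta=0$, then $S$ is the identity, so assume that $\Delta>0$. Define

$$\ell=\min\{G,1-G\}/g,\qquad A(y)=|T'(y)-1|+|T(y)-y|/\ell(y),\qquad\lambda=\log(1/\delta).$$

We estimate $A$ at points with $p=G(y)\le1/2$; the other half-line is symmetric. Put $\sigma=G(T(y))$, and let $Q=G^{-1}$. Then, $\ell=p/\varphi(p)$ and $T(y)-y=\int_p^\sigma dq/\varphi(q)$.

*Step 1.* We show that

$$A\le C\lambda(1+\Delta/p)^{1-c}.\tag{10}$$

The bound on $\rho$ gives $\sigma\ge\delta^2p$ and $1-\sigma\ge\delta^2/2$. By concavity, $\varphi(q)\ge(q/p)\varphi(p)$ for $q\le p$. Hence,

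$$y-Q(q)\le\ell\log(p/q),\qquad q\le p.\tag{11}$$

If $\sigma\le p$, this gives $|T(y)-y|\le2\lambda\ell$.

If $\sigma>p$, then (7) bounds the part of $\int_p^\sigma dq/\varphi(q)$ below $1/2$ by $C\ell(\sigma/p)^{1-c}$. When $\sigma>1/2$, we use $\varphi(q)\ge2(1-q)\varphi(1/2)$ on the remaining part. That part is at most $\lambda/\varphi(1/2)$, which by (7) is at most $C\lambda\ell p^{c-1}\le C\lambda\ell(\sigma/p)^{1-c}$.

The half-line $(-\infty,T(y)]$ has mass $\sigma$ under $\nu$ and mass $p$ under $\rho\nu$. So $\Delta\ge(\sqrt\sigma-\sqrt p)^2$, which implies $\sigma/p\le\max\{2,12\Delta/p\}$. This proves the bound (10) for $|T(y)-y|/\ell$.

Let $Q_1$ and $\varphi_1$ be the quantile function and the profile of $\rho\nu$. Then, $T'(y)=\varphi(p)/\varphi_1(p)$. By (F3), inequality (8) applies to $\varphi_1$. Also, $Q_1(p/2)\ge Q(\delta^2p/2)$. Using (11), we get

$$\ell\,T'(y)/4=p/(4\varphi_1(p))\le Q_1(p)-Q_1(p/2)\le|T(y)-y|+\ell\log(2/\delta^2).$$

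This completes the proof of (10).

*Step 2.* We show that

$$\int\min\{1,A^2\}\,d\nu\le C\Delta.\tag{12}$$

Put $k=\rho\circ Q$. Then, $p=\int_0^\sigma k$ and $T'(y)=\varphi(p)/(k(\sigma)\varphi(\sigma))$. Let

$$a=|p/\sigma-1|+|k(\sigma)-1|.$$

Concavity gives $|\varphi'(q)|\le\varphi(q)/\min\{q,1-q\}$. It follows that $A\le Ca$ when $a\le1/4$, and hence $\min\{1,A^2\}\le C\min\{1,a^2\}$ always.

We integrate with respect to $dp=k(\sigma)\,d\sigma$. The set $\{k>4\}$ contributes at most $\int_{\{k>4\}}k\le4\Delta$. Put $k_1=|k-1|1_{\{k\le4\}}$, so that $\int k_1^2\le9\Delta$. Since $\int_{\{k>4\}}(k-1)\le3\Delta$, on the set $\{k\le4\}$ we have

$$a\le k_1(\sigma)+\sigma^{-1}\int_0^\sigma k_1+3\Delta/\sigma.$$

By Hardy's inequality, the second term has squared $L^2$ norm at most $36\Delta$. Moreover, $\int_0^1\min\{1,9\Delta^2/\sigma^2\}\,d\sigma\le6\Delta$. This proves (12).

*Step 3.* On $\mathcal J$, inequality (10) gives $\delta A\le C\lambda\delta^{c^2}$, which is uniformly small if $\delta_0$ is small. The logarithmic derivatives of $g$, $G$, and $1-G$ are bounded in absolute value by $1/\ell$. Consequently, $|\ell'|\le2$. Since $|S(y)-y|\le\delta A\ell(y)$, on $\mathcal J$ we obtain

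$$|R-1|\le C\delta A\le1/2,\qquad G(S)\le2G,\qquad1-G(S)\le2(1-G).$$

The first inequality in (9) is immediate. If $\mathcal J$ is nonempty, $S$ is increasing on it, and

$$\int_{\mathcal J}(R-1)\,d\nu=\nu(S(\mathcal J))-\nu(\mathcal J)\ge(1-4\delta^{1+c}\Delta)-(1-2\delta^{1+c}\Delta).$$

This is the second inequality.

For the third, use $A\le C\lambda$ and (12) where $p\ge\Delta$, and use (10) where $p<\Delta$. Then,

$$\delta^2\int_{\mathcal J}A^2\,d\nu\le C\lambda^2\delta^2\Big(\Delta+\int_{\delta^{1+c}\Delta}^{\Delta}(\Delta/p)^{2-2c}\,dp\Big)\le C\lambda^2\delta^{1+c+2c^2}\Delta\le C\delta^{1+c}\Delta.\qquad\square$$

The costs in (9) are proportional to $\Delta$. This allows us to sum them over any number of factors.

**Proposition 4.1.** Let $\nu=\nu_1\otimes\cdots\otimes\nu_m$, where every $\nu_k$ is as in Lemma 4.1. Let $f:R^m\to R$ be convex, and suppose that $\nu(f\le-\Lambda)=1/2$ for some $\Lambda>0$. Then, for $0<\delta\le\delta_0$,

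$$\nu(f>-\delta\Lambda/2)\le2\nu(f>0)+C\delta^{1+c}.\tag{13}$$

The constant does not depend on $m$.

**Proof.** Let $K=\{f\le-\Lambda\}$, let $\nu_K=\nu(\cdot\mid K)$, and put $M_k(z)=\nu(K\mid z_1,\dots,z_k)$. Under $\nu_K$, the conditional law of $z_k$ given the preceding coordinates has density $\rho_k=M_k/M_{k-1}$ with respect to $\nu_k$. This density is log-concave in $z_k$ by (F1), and it is at most $1/M_{k-1}$.

Let $T=(T_1,\dots,T_m)$ be the Knothe map. Thus, as a function of $y_k$, the component $T_k(y_1,\dots,y_k)$ is the increasing map from $\nu_k$ to $\rho_k\nu_k$, where $\rho_k$ is evaluated at the past $(T_1,\dots,T_{k-1})$. The map $T$ carries $\nu$ to $\nu_K$.

Let $\Delta_k,\mathcal J_k,S_k,R_k$ be the objects of Lemma 4.2 for this $\rho_k$. Both $\Delta_k$ and $\mathcal J_k$ depend only on $y_1,\dots,y_{k-1}$. Since $\Delta_k\le\int\rho_k\log\rho_k\,d\nu_k$, the chain rule for relative entropy gives

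$$\sum_kE_\nu[\Delta_k]\le\int\log(d\nu_K/d\nu)\,d\nu_K=\log2.\tag{14}$$

Call step $k$ *admissible* if $M_{k-1}(T(y))\ge\delta^2$. Lemma 4.2 applies at every admissible step. Let $\tau$ be the first index with $M_\tau<\delta^2$. As $M_k$ is a $\nu$-martingale,

$$\nu_K(\tau\le m)=2E_\nu[M_\tau;\ \tau\le m]\le2\delta^2.$$

Let $\mathcal G$ be the set of $y$ for which every step is admissible and $y_k\in\mathcal J_k$ for all $k$. By (9) and (14), $\nu(\mathcal G^c)\le C\delta^{1+c}$.

Put $U_k=R_k-1$ if step $k$ is admissible and $y_k\in\mathcal J_k$, and put $U_k=0$ otherwise. Let $m_k$ be the conditional mean of $U_k$ given $y_1,\dots,y_{k-1}$. We have $|U_k|\le1/2$ and $m_k\ge-2\delta^{1+c}\Delta_k$. So, on $\mathcal G$,

$$\log\prod_kR_k\ge\sum_k(U_k-m_k)-2\delta^{1+c}\sum_k\Delta_k-\sum_kU_k^2.$$

By (9) and (14), the first term is a martingale sum with second moment at most $C\delta^{1+c}$. Each of the other two terms has absolute mean at most $C\delta^{1+c}$. The Chebyshev and Markov inequalities now show that

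$$\mathcal G'=\mathcal G\cap\Big\{\prod_kR_k\ge1/2\Big\}\qquad\text{satisfies}\qquad\nu(\mathcal G')\ge1-C\delta^{1+c}.\tag{15}$$

Let $S(y)=y-\delta(T(y)-y)$. Each $S_k$ is increasing in $y_k$ on $\mathcal J_k$. Substituting successively in $y_m,y_{m-1},\dots,y_1$, we obtain

$$\int_{\mathcal G}1_{\{f(S(y))>0\}}\prod_kR_k\,d\nu\le\nu(f>0).\tag{16}$$

Finally, $y=(S(y)+\delta T(y))/(1+\delta)$, and $T(y)\in K$ almost surely. Convexity gives

$$f(S(y))\ge(1+\delta)f(y)+\delta\Lambda.$$

Hence, $f(y)>-\delta\Lambda/2$ implies $f(S(y))>0$. Combining this with (15) and (16) proves (13). □

The following is the main result of the paper.

**Theorem 4.1.** There is a universal constant $\epsilon_0>0$ with the following property. Assume (A1) and (A2), for any $N$ and any number of factors. If $r(t)<\epsilon_0$ for some $t\ge1$, then

$$r(t)\ge r(t+1)\ge r(t+2)\ge\cdots.$$

**Proof.** It suffices to prove $r(t+1)\le r(t)$ for regular models, since the hypothesis then holds again at $t+1$. Put $u=t+1\ge2$. If $\epsilon_0<1/4$, Theorem 3.1 gives $r(u)\le2\epsilon_0$.

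The vector $Y=\bar Z_u$ is an affine function of the averages of the factors. These averages are independent and satisfy Lemma 4.1, and $f_w(Y)$ is a convex function of them. By Proposition 4.1, for every $w\in\Sigma$,

$$\mathrm{Prob}[f_w(Y)>-\delta\Lambda(w)/2]\le4\epsilon_0+C\delta^{1+c}.$$

Choose a universal $\delta\le\delta_0$ with $C\delta^c\le\eta_0/4$, and take $\epsilon_0=\eta_0\delta/16$. Then, (6) holds with $\delta/2$ in place of $\delta$. Proposition 3.1 gives the result. □

**Corollary 4.1.** Let $\bar\xi_t$ be the mean of $t$ i.i.d. log-concave vectors in $R^m$, and let $K$ be a closed convex set. Then, Theorem 3.1 holds for $r(t)=\mathrm{Prob}[\bar\xi_t\notin K]$. If the vectors have independent coordinates, then Theorem 4.1 holds for this $r(t)$ as well.

**Proof.** For a polyhedron $K$, this probability has the form (1), with $Z_i$ an affine function of $\xi_i$. A constant coordinate of $Z_i$ can either be deleted or makes $r\equiv1$. So the reduction to regular models, and hence both proofs, apply. A general $K$ is the intersection of a decreasing sequence of polyhedra. Their error probabilities increase to $r(t)$, so the hypotheses hold for each of them and the conclusions pass to the limit. □

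## 5. Arbitrary Dependence Among Designs

Without (A2), we verify (6) in two other ways. The first uses the following published results.

(F4) Let $W_1,\dots,W_u$ be i.i.d. centered vectors in $R^d$, $d\ge3$, $u\ge4$. Suppose that their coordinates have unit variance and satisfy $E[e^{|W_{1,j}|/B_0}]\le2$. Then, the probabilities assigned to any rectangle by $u^{-1/2}\sum_iW_i$ and by the centered normal vector with the same covariance differ by at most $C(B_0)(\log^7(du)/u)^{1/6}$ (Ref. 19, Proposition 2.1).

(F5) If $Y^*$ is a normal vector and $f$ is convex, then $s\mapsto\Phi^{-1}(\mathrm{Prob}[f(Y^*)\le s])$ is concave, where $\Phi$ is the standard normal distribution function. This is a form of Ehrhard's inequality (Ref. 20).

**Theorem 5.1.** There are universal constants $\epsilon_1,C_2>0$, and constants $\epsilon(N)>0$ depending only on $N$, with the following property. Under (A1), we have $r(t)\ge r(t+1)\ge r(t+2)\ge\cdots$ if either

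(a) $r(t)<\epsilon_1$ and $t\ge C_2\log^7N$; or

(b) $r(t)<\epsilon(N)$.

**Proof.** As before, consider a regular model and put $u=t+1$. By Theorem 3.1, $r(u)\le2r(t)$ when $r(t)<1/4$. Fix $w\in\Sigma$, and let $H$ be the distribution function of $f_w(Y)$. We verify (6).

(a) By (F2), the standardized coordinates of $Z_i$ satisfy the hypothesis of (F4) with a universal $B_0$. If $d<3$, repeat a coordinate. Let $Y^*$ be normal with the mean and covariance of $Y$. Since $\{f_w\le s\}$ is a rectangle, the distribution function of $f_w(Y^*)$ differs from $H$ by at most some $\beta$, which can be made arbitrarily small by the choice of $C_2$. By (F5),

$$H(-\Lambda/2)\ge\Phi\Big(\tfrac12\Phi^{-1}(1-2\epsilon_1-\beta)+\tfrac12\Phi^{-1}(1/2-\beta)\Big)-\beta.$$

The right side tends to 1 as $\epsilon_1,\beta\to0$. Thus, (6) holds with $\delta=1/2$ for suitable universal $\epsilon_1$ and $C_2$.

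(b) Make an affine change of variables so that $Y$ has an isotropic density $g$, and write $f$ for $f_w$ in the new variables. By Chebyshev's inequality, $\{f\le-\Lambda\}$ contains a point $y_0$ with $|y_0|\le2\sqrt d$. For $0<\delta<1$, put

$$S(y)=y+\delta(y-y_0),\qquad\mathcal N=\{y:\ g(S(y))<g(y)/2\}.$$

As in Proposition 4.1, $f(y)>-\delta\Lambda/2$ implies $f(S(y))>0$. The Jacobian of $S$ is at least 1. Hence,

$$1-H(-\delta\Lambda/2)\le2r(u)+\mathrm{Prob}[Y\in\mathcal N].\tag{17}$$

On a ray from $y_0$ that meets $\mathcal N$, let $\psi(s)$ be the value of $g$ at distance $s$. Let $s_0>0$ be the infimum of the distances of points of $\mathcal N$ on this ray. Then, $\psi((1+\delta)s_0)\le\psi(s_0)/2$. By Lemma 2.1, $\psi\le C_d\delta s_0$ on $[s_0,(1+\delta)s_0]$. Beyond this interval, log-concavity gives $\psi(s)\le\psi(s_0)2^{-(s-s_0)/(\delta s_0)}$. Therefore,

$$\int_{s_0}^\infty\psi(s)s^{d-1}\,ds\le C_d\delta^2s_0^{d+1}.$$

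The rays with $s_0\le\delta^{-1/(2d+2)}$ thus contribute at most $C_d\delta^{3/2}$ to $\mathrm{Prob}[Y\in\mathcal N]$. The rest of $\mathcal N$ lies outside the ball of radius $\delta^{-1/(2d+2)}$ about $y_0$, and by (F2) it also has probability at most $C_d\delta^{3/2}$. Choosing first $\delta$ and then $\epsilon(N)$ small in (17) gives (6), with $\delta/2$ in place of $\delta$. □

The following examples show that high confidence, a shape assumption, and the restriction to the single best design are all needed.

**Example 5.1.** Let $N=2$, let $X_i(\theta_1)=a>1$ be constant, and let $X_i(\theta_2)$ be exponential with mean 1. Then, $r(1)=e^{-a}$ and $r(2)=(1+2a)e^{-2a}$. For $a=1.25$, we have $r(1)<0.287<r(2)$. Thus, Theorem 4.1 cannot hold with $\epsilon_0\ge0.287$.

**Example 5.2.** Let $N=2$, and let $Z_i=2$ with probability $\epsilon<1/3$ and $Z_i=-1$ otherwise. Then, $r(1)=\epsilon$ and $r(2)=2\epsilon-\epsilon^2$. Without log-concavity, no confidence level guarantees monotonicity.

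**Example 5.3.** Ref. 2 also counts a selection as correct if it is among the $M$ best designs. Our theorems do not extend to $M=2$. Let $\zeta$ be standard normal, let $\xi+1$ be an independent exponential variable with mean 1, and put

$$X(\theta_1)=\zeta-\kappa\xi+2\beta,\qquad X(\theta_2)=-\zeta-\kappa\xi+\beta,\qquad X(\theta_3)=0.$$

This model satisfies (A2). At $\beta=0$, design $\theta_3$ is selected when $|\bar\zeta_t|<\kappa\bar\xi_t$. As $\kappa\to0$, the probability of this event is asymptotic to $\kappa\sqrt{2t/\pi}\,E[\bar\xi_t^{\,+}]$. Since $E[\bar\xi_1^{\,+}]=e^{-1}$ and $E[\bar\xi_2^{\,+}]=2e^{-2}$, the ratio of the probabilities at $t=2$ and $t=1$ tends to $2\sqrt2/e>1.04$, while both tend to zero. By continuity, the increase persists for small $\beta>0$, when $\theta_3$ is strictly the worst design.

## 6. Conclusions

We have given conditions under which ordinal comparison converges monotonically without normality or symmetry. For i.i.d. replications driven linearly by independent log-concave factors, one universal confidence level guarantees that further simulation never lowers the probability of selecting the best design, however many designs are compared. For arbitrary jointly log-concave outputs, the same holds after a number of replications that is polylogarithmic in $N$. At all times, the error probability can rise above a small value already attained only by a term of second order.

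The following questions remain open.

(i) Does Theorem 4.1 hold under (A1) alone? By Proposition 3.1, it would suffice to prove (13), with universal constants, for averages of two or more i.i.d. copies of an arbitrary log-concave vector.

(ii) What is the best value of $\epsilon_0$? Our proof shows that it is positive, and Example 5.1 shows that it is below $0.287$. For numerical planning, only Theorem 3.1 is explicit at present.

(iii) Our arguments use independent replications. A corresponding theory for time averages along one steady-state run is still missing.

## References

1. HO, Y. C., SREENIVAS, R. S., and VAKILI, P., *Ordinal Optimization of DEDS*, Discrete Event Dynamic Systems, Vol. 2, pp. 61–88, 1992.
2. DAI, L., *Convergence Properties of Ordinal Comparison in the Simulation of Discrete Event Dynamic Systems*, Journal of Optimization Theory and Applications, Vol. 91, pp. 363–388, 1996.
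3. XIE, X., *Dynamics and Convergence Rate of Ordinal Comparison of Stochastic Discrete-Event Systems*, IEEE Transactions on Automatic Control, Vol. 42, pp. 586–590, 1997.
4. DAI, L., and CHEN, C. H., *Rates of Convergence of Ordinal Comparison for Dependent Discrete Event Dynamic Systems*, Journal of Optimization Theory and Applications, Vol. 94, pp. 29–54, 1997.
5. GLYNN, P., and JUNEJA, S., *A Large Deviations Perspective on Ordinal Optimization*, Proceedings of the 2004 Winter Simulation Conference, pp. 577–585, 2004.
6. BOFINGER, E., *Monotonicity of the Probability of Correct Selection or Are Bigger Samples Better?*, Journal of the Royal Statistical Society, Series B, Vol. 47, pp. 84–89, 1985.
7. PENG, Y., CHEN, C. H., FU, M. C., and HU, J. Q., *Non-Monotonicity of Probability of Correct Selection*, Proceedings of the 2015 Winter Simulation Conference, 2015.
8. PROSCHAN, F., *Peakedness of Distributions of Convex Combinations*, Annals of Mathematical Statistics, Vol. 36, pp. 1703–1706, 1965.
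9. OLKIN, I., and TONG, Y. L., *Peakedness in Multivariate Distributions*, Statistical Decision Theory and Related Topics IV, Vol. 2, Springer Verlag, New York, New York, pp. 373–383, 1988.
10. LOVÁSZ, L., and SIMONOVITS, M., *Random Walks in a Convex Body and an Improved Volume Algorithm*, Random Structures and Algorithms, Vol. 4, pp. 359–412, 1993.
11. BALL, K., *Logarithmically Concave Functions and Sections of Convex Sets in $R^n$*, Studia Mathematica, Vol. 88, pp. 69–84, 1988.
12. MEYER, M., and REISNER, S., *A Geometric Property of the Boundary of Symmetric Convex Bodies and Convexity of Flotation Surfaces*, Geometriae Dedicata, Vol. 37, pp. 327–337, 1991.
13. KNOTHE, H., *Contributions to the Theory of Convex Bodies*, Michigan Mathematical Journal, Vol. 4, pp. 39–52, 1957.
14. TALAGRAND, M., *Transportation Cost for Gaussian and Other Product Measures*, Geometric and Functional Analysis, Vol. 6, pp. 587–600, 1996.
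15. BRAZITIKOS, S., GIANNOPOULOS, A., VALETTAS, P., and VRITSIOU, B. H., *Geometry of Isotropic Convex Bodies*, American Mathematical Society, Providence, Rhode Island, 2014.
16. LOVÁSZ, L., and VEMPALA, S., *The Geometry of Logconcave Functions and Sampling Algorithms*, Random Structures and Algorithms, Vol. 30, pp. 307–358, 2007.
17. BOBKOV, S., *Extremal Properties of Half-Spaces for Log-Concave Distributions*, Annals of Probability, Vol. 24, pp. 35–48, 1996.
18. KNASTER, B., KURATOWSKI, C., and MAZURKIEWICZ, S., *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fundamenta Mathematicae, Vol. 14, pp. 132–137, 1929.
19. CHERNOZHUKOV, V., CHETVERIKOV, D., and KATO, K., *Central Limit Theorems and Bootstrap in High Dimensions*, Annals of Probability, Vol. 45, pp. 2309–2352, 2017.
20. EHRHARD, A., *Symétrisation dans l'Espace de Gauss*, Mathematica Scandinavica, Vol. 53, pp. 281–301, 1983.
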